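\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfr}{\mathsf{r}}

\begin{document}

\title{\textbf{Monogamous entanglement monotones are lockable}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monogamy and non-lockability both appear on the standard list of properties desired of an entanglement measure. The squashed entanglement has the first but not the second, and the relative entropy of entanglement has the second but not the first. We prove that the two are incompatible. Let $E$ be a non-negative function, defined on bipartite states of all finite dimensions and not identically zero, that does not increase under LOCC channels and obeys $E(A;BC)\geq E(A;B)+E(A;C)$. Then discarding one qubit can lower $E$ by an arbitrarily large amount. No convexity, continuity, additivity, or faithfulness is assumed. In particular, no R\'enyi generalization of the squashed entanglement, and no other measure, has all of the properties tabulated by Seshadreesan, Berta, and Wilde. The same construction shows that the distillable entanglement violates the monogamy inequality. It gives a state from which Alice can distill almost $4/5$ of an ebit per copy with any one of three Bobs, but at most $\log_2 5<12/5$ ebits with all three together.
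\end{abstract}

\section{Introduction}

The axiomatic approach to entanglement asks for a measure that has as many natural properties as possible. One of these properties is \emph{monogamy} \cite{CKW00}, the requirement that
\begin{equation}
E(A;BC)_\rho\geq E(A;B)_\rho+E(A;C)_\rho \label{eq:mono}
\end{equation}
for all states $\rho_{ABC}$. Another is \emph{non-lockability} \cite{HHHO05a}, the requirement that there be a constant $c$, independent of the dimensions, with
\begin{equation}
E(QA;B)_\rho\leq E(A;B)_\rho+c \label{eq:lock}
\end{equation}
whenever $Q$ is a qubit.

The squashed entanglement \cite{CW04} comes close to being an ideal measure. It is normalized, monotone under local operations and classical communication (LOCC), convex, and additive. It is also asymptotically continuous \cite{AF04}, faithful \cite{BCY11}, and monogamous \cite{KW04}. However, it is lockable \cite{CW05}. The relative entropy of entanglement $E_R$ and its regularization satisfy \eqref{eq:lock} with $c=2$ \cite{HHHO05a}, but they violate \eqref{eq:mono} \cite{CSW12,LDH16}.

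Seshadreesan, Berta, and Wilde \cite{SBW15} suggested that the axioms leave room for measures other than the squashed entanglement, and they proposed a R\'enyi version of it. Their Table~1 lists the eight properties just mentioned, and leaves monogamy and non-lockability open for the R\'enyi quantity. Other R\'enyi conditional mutual informations are now available \cite{RAW26,RCMI26}, and each gives a further candidate. This raises the question of whether any measure, however it is defined, can complete the table.

Some general restrictions are known. A convex LOCC monotone that is bounded by a multiple of the logarithm of the dimension is lockable if it is not asymptotically continuous \cite[Proposition~3]{HHHO05a}. Lancien \textit{et al.}\ \cite{LDH16} showed that a suitably normalized additive measure cannot be monogamous if it stays large on antisymmetric states. Neither result applies to a measure that behaves like the squashed entanglement. Monogamy has also been connected with the locking of particular quantities, such as the one-way distillable entanglement \cite{CW05,HHHH09}. We know of no earlier result that connects the two properties for all measures.

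In this paper, we show that monogamy forces locking. We also show that the distillable entanglement $E_D$ is not monogamous. The latter question is marked as open in \cite[Table~I]{BCY11}. (The introduction of \cite{LDH16} names $E_D$ in passing among the measures that violate \eqref{eq:mono}, but we have not found an example there or elsewhere.) Koashi and Winter \cite{KW04} proved that \eqref{eq:mono} does hold for distillation in which all messages travel towards $A$. It also holds for $E_D$ on pure states $\rho_{ABC}$, by comparison with the squashed entanglement.

\section{Overview of results}

We obtain the following results.

\begin{itemize}
\item Every monogamous LOCC monotone that is not identically zero is lockable (Theorem~\ref{thm:main}). The monotone is required to be non-negative and defined in all finite dimensions. Monotonicity is needed only for LOCC channels, not on average.

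\item For every $\varepsilon>0$ there is a state $\rho_{AB_1B_2B_3}$ with $E_R(A;B_1B_2B_3)\leq\log_2 5$, from which Alice can distill $4/5-\varepsilon$ ebits per copy with any one Bob by sending him messages (Theorem~\ref{thm:ED}). It follows that $E_D$, the PPT distillable entanglement, and the regularized Rains bound all violate \eqref{eq:mono}.

\item Both results come from one construction (Proposition~\ref{prop:share}). It places six copies of a given two-term superposition on the edges of a graph with five vertices, in such a way that each of three Bobs can recover the copies on two of the edges. For a monogamous measure, this amplifies the amount of entanglement that one qubit locks, and so that amount cannot have a finite supremum.
\end{itemize}

Table~\ref{tab} compares the two properties for several measures.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Measure & Monogamous & Non-lockable\\
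\hline\hline
Squashed entanglement & yes \cite{KW04} & no \cite{CW05}\\
Entanglement cost & no \cite{CSW12} & no \cite{HHHO05a}\\
Relative entropy of entanglement & no \cite{CSW12} & yes \cite{HHHO05a}\\
Distillable entanglement & no (Corollary~\ref{cor:ED}) & no \cite{Lock26}\\
\hline
Any non-zero LOCC monotone & \multicolumn{2}{c|}{at most one of the two (Theorem~\ref{thm:main})}\\
\hline
\end{tabular}
\caption{Monogamy in the sense of \eqref{eq:mono} and non-lockability in the sense of \eqref{eq:lock}.}
\label{tab}
\end{table}

\section{Preliminaries}

\textbf{States and norms.} All systems are finite dimensional, logarithms are binary, and $h$ is the binary entropy. We write $\Vert\cdot\Vert$ for the Euclidean norm of a vector and for the operator norm. Two states are \emph{within} $\varepsilon$ if $\frac12\Vert\rho-\sigma\Vert_1\leq\varepsilon$. The maximally entangled state of Schmidt rank $d$ is $\Phi_d$, a maximally mixed state is $\pi$, and $X,Y,Z$ are the Pauli matrices. The \emph{flagged state} of an ensemble $\{p_a,\rho_a\}$ is $\hat\rho\equiv\sum_a p_a\ket a\bra a\otimes\rho_a$, with the flag held by Alice.

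Let $\mathcal S_K$ be the set of bipartite states, of any dimensions, that satisfy $\rho\leq K\omega$ for some separable state $\omega$. LOCC channels preserve $\mathcal S_K$. Conditioning on an LOCC outcome of probability $p$ takes a state of $\mathcal S_K$ into $\mathcal S_{K/p}$. We also use the following fact:
\begin{equation}
\text{if }\alpha_A>0\text{ and }\beta_B>0,\text{ then }\alpha_A\otimes\beta_B\text{ is interior to the cone of separable operators.} \label{eq:interior}
\end{equation}
It is proved in \cite{ZHSL98} for the identity operator, and the general case follows by conjugating with $\alpha^{1/2}\otimes\beta^{1/2}$.

\bigskip

\textbf{Entanglement measures.} We work with the following minimal notion.

\begin{definition}\label{def:monotone}
An LOCC monotone assigns a number $E(A;B)_\rho=E(\rho)\in[0,\infty)$ to every finite-dimensional bipartite state, and does not increase under LOCC channels. It is monogamous if it satisfies \eqref{eq:mono}. It is lockable if \eqref{eq:lock} fails for every finite $c$.
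\end{definition}

An LOCC monotone is constant on separable states. If it is monogamous, then this constant is zero, and it is \emph{strongly superadditive}:
\begin{equation}
E(A_1A_2;B_1B_2)\geq E(A_1A_2;B_1)+E(A_1A_2;B_2)\geq E(A_1;B_1)+E(A_2;B_2). \label{eq:ssa}
\end{equation}

Let $E_D^{\rightarrow}$ be the distillable entanglement with communication from $A$ to $B$ only. It obeys the hashing inequality $E_D^\rightarrow(A;B)\geq H(B)-H(AB)$, where $H$ is the von Neumann entropy \cite{DW05}. The two-way distillable entanglement $E_D$, the distillable entanglement under operations that preserve positivity of the partial transpose (PPT), the Rains bound, and its regularization all lie between $E_D^\rightarrow$ and $E_R$ \cite{Rai01}. Operator monotonicity of the logarithm gives $E_R\leq\log K$ on $\mathcal S_K$.

\section{Superpositions of weakly coupled states}

In this section, we introduce a class of states and show how to share them among three Bobs. Nothing in the section refers to an entanglement measure.

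\subsection{Schemes}

\begin{definition}
A scheme $\sfs$ consists of a finite label set $T$, a register $A$ of qubits, a system $B$ with a positive definite state $\beta$, and Hermitian operators $H_t$ on $AB$, for $t\in T$, such that $\bra0_AH_t\ket0_A=0$. Here $\ket0_A$ is the all-zero vector.

For $\delta\in(0,1)$, let $\alpha_\delta$ be the product state of $A$ in which each qubit is in the state $\operatorname{diag}(1-\delta,\delta)$, and let $\psi$ be a purification of $\alpha_\delta\otimes\beta$. For $n\in\mathbb N$, the state $\sigma(\sfs)=\sigma_{\delta,n}(\sfs)$ is the marginal on $TA^nB^n$ of
\begin{equation}
\frac1{\sqrt{|T|}}\sum_{t\in T}\ket t_T\otimes\big(\exp(i\tau H_t)\,\psi\big)^{\otimes n},\qquad \tau=n^{-1/2}. \label{eq:scheme}
\end{equation}
Alice holds $TA^n$ and Bob holds $B^n$.
\end{definition}

These states are twisted by a controlled unitary, as private states are \cite{HHHO05b}, and the scaling $n^{-1/2}$ is that of local asymptotic normality \cite{GK06}.

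We say that a statement holds \emph{eventually} if, for each sufficiently small $\delta$, it holds for all sufficiently large $n$. If the label set is a product $T_1\times S$, then $\sfs_x$ denotes the scheme with label set $S$ obtained by fixing $x\in T_1$. If $T_1=\{0,1\}$, then $\sigma^+(\sfs)$ denotes the state obtained from $\sigma(\sfs)$ by applying $\ket t\mapsto\ket t\ket t$ to the first label, with the copy given to Bob. One recovers $\sigma(\sfs)$ from $\sigma^+(\sfs)$ by LOCC: Bob measures $X$ on his copy, and Alice corrects the sign.

\begin{lemma}\label{lem:sep}
Eventually $\sigma(\sfs)\in\mathcal S_{|T|}$. The same is true of $\sigma^+(\sfs)$ when it is defined.
\end{lemma}

\begin{proof}
By the pinching inequality, the state is at most $|T|$ times the state obtained by dephasing $T$. By \eqref{eq:interior}, the state $\exp(i\tau H_t)(\alpha_\delta\otimes\beta)\exp(-i\tau H_t)$ is separable for small $\tau$. So the dephased state is separable.
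\end{proof}

Up to phases, a state of the form \eqref{eq:scheme} is determined by the first order in $\tau$.

\begin{lemma}\label{lem:first}
Let $\psi(\tau)$ and $\psi'(\tau)$ be differentiable curves of unit vectors with $\psi(0)=\psi'(0)$, whose velocities at $\tau=0$ differ by less than $\eta$ in norm. Then for all large $n$ there is a phase $\lambda$ with
\begin{equation}
\big\Vert\psi(n^{-1/2})^{\otimes n}-\lambda\,\psi'(n^{-1/2})^{\otimes n}\big\Vert\leq\eta .
\end{equation}
\end{lemma}

\begin{proof}
Unit vectors satisfy $|\langle\psi|\psi'\rangle|\geq1-\frac12\Vert\psi-\psi'\Vert^2$. For large $n$, the overlap of the tensor powers therefore has modulus at least $(1-\eta^2/2n)^n\geq1-\eta^2/2$.
\end{proof}

We always apply Lemma~\ref{lem:first} to each label separately. Alice holds the labels, so she can remove the phases by a diagonal unitary. We do not mention this correction again.

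\subsection{A colored graph}

Consider the graph $K_{2,3}$ with vertex set $\mathcal V\equiv\{\ell,r,m_1,m_2,m_3\}$, and color its six edges as follows:
\begin{equation}
\text{color }1:\ \ell m_1,\ rm_3;\qquad \text{color }2:\ \ell m_2,\ rm_1;\qquad \text{color }3:\ \ell m_3,\ rm_2 .
\end{equation}
The two edges of each color are disjoint. With indices taken modulo three, the maps $m_j\mapsto m_{j+1}$ and $(\ell\leftrightarrow r,\ m_j\mapsto m_{-j})$ permute the color classes, and together they act transitively on the edges. An edge $e$ has endpoints $e_0\in\{\ell,r\}$ and $e_1\in\{m_1,m_2,m_3\}$. For a function $z$ on $\mathcal V$, we put $\nabla_ez\equiv z(e_1)-z(e_0)$.

Bob $j$ is responsible for the edges of color $j$. The next lemma lets him imitate, on one of his edges, an observable that belongs to another Bob.

\begin{lemma}\label{lem:transport}
Let $D=D^{(1)}D^{(2)}D^{(3)}$. Consider finitely many pairs $(f_\nu,o_\nu)$, where $f_\nu$ is an edge and $o_\nu$ is a Hermitian operator on a system $D^{(k)}$ with $k$ different from the color of $f_\nu$. For every $\eta>0$ there are a system $C=C^{(1)}C^{(2)}C^{(3)}$, a unit vector $\gamma$ of $C$, an isometry $V:D\to DC$ with $\Vert V-I\otimes\gamma\Vert\leq\eta$, and operators $z_\nu(x)$ on $C$, for $x\in\mathcal V$, with the following properties. Let $e$ be an edge and $j$ its color.
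\begin{enumerate}
\item If $e=f_\nu$, then $\nabla_ez_\nu=b_\nu^\dag$ for an operator $b_\nu$ on $C^{(j)}$ with $\Vert(b_\nu-o_\nu)V\Vert\leq\eta$.
\item If $e\neq f_\nu$, then $\Vert(\nabla_ez_\nu-\lambda_{\nu,e}w_{\nu,e})V\Vert\leq\eta$ for some $\lambda_{\nu,e}\in\{1,i\}$ and some Hermitian operator $w_{\nu,e}$ on $D^{(j)}C^{(j)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider a single pair $(f,o)$. By symmetry we can take $f=\ell m_1$. Write $o=o_2+o_3$, where $o_k$ is Hermitian on $D^{(k)}$ and one of the two terms is zero. We compose three isometries.

The first comes from Lemma~\ref{lem:weak}, applied to $o$. It adds a qubit $C^{(1)}$, on which we put $b\equiv M\ket0\bra1$. The second comes from Lemma~\ref{lem:weak}, applied to $-b^\dag-o_2$. It adds another qubit, with a constant $M'$. The third encodes this last qubit into $C^{(2)}C^{(3)}$ as in Lemma~\ref{lem:code}, and we multiply the operators $q_k,p_k$ of that lemma by $M'$.

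The accuracy of each step is chosen after the operators of the earlier steps are fixed. The composition $V$ is then as close as we wish to a map $I\otimes\gamma$, and
\begin{equation}
b\simeq o_2+o_3,\qquad q_2\simeq q_3,\qquad q_2+i(p_2+p_3)\simeq-b^\dag-o_2. \label{eq:relations}
\end{equation}
Here $O\simeq O'$ means that $\Vert(O-O')V\Vert$ is as small as we wish. Define
\begin{equation}
\begin{gathered}
z(\ell)=0,\qquad z(r)=-i(p_2+p_3),\\
z(m_1)=b^\dag,\qquad z(m_2)=-ip_2,\qquad z(m_3)=z(r)-b-b^\dag .
\end{gathered}
\end{equation}
Taking linear combinations of \eqref{eq:relations}, we find
\begin{align}
&\text{color }1: & \nabla_{\ell m_1}z&=b^\dag, & \nabla_{rm_3}z&=-(b+b^\dag),\\
&\text{color }2: & \nabla_{\ell m_2}z&=-ip_2, & \nabla_{rm_1}z&=b^\dag+i(p_2+p_3)\simeq-(q_2+o_2),\\
&\text{color }3: & \nabla_{rm_2}z&=ip_3, & \nabla_{\ell m_3}z&\simeq q_2+o_2-b\simeq q_3-o_3 .
\end{align}
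These are the required properties.

For several pairs, apply the corresponding isometries $V_1,V_2,\ldots$ to $D$ in turn, each with its own ancillas and its own accuracy $\eta_\nu$. An operator $O$ with $\Vert OV_\nu\Vert\leq\eta_\nu$ then satisfies $\Vert OV\Vert\leq\eta_\nu+\Vert O\Vert\sum_{\nu'>\nu}\eta_{\nu'}$. It suffices to choose the accuracies successively.
\end{proof}

\subsection{Sharing a scheme among three Bobs}

For an edge $e$ and a vertex $x$, let $t_e(x)=0$ if $x=e_0$, let $t_e(x)=1$ if $x=e_1$, and let $t_e(x)=*$ otherwise.

\begin{proposition}\label{prop:share}
Let $\sfs$ be a scheme with label set $\{0,1\}\times S$. There is a scheme $\sfs_*$ with label set $S$ such that the following holds. For every $\varepsilon>0$ there is a scheme $\sfr$, with label set $\mathcal V\times S^6$ and with Bob's system of the form $B_1B_2B_3$, that eventually has these two properties.
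\begin{enumerate}
\item[(a)] For each $x\in\mathcal V$, an LOCC channel maps $\bigotimes_e\sigma(\sfs_{t_e(x)})$ to a state within $\varepsilon$ of $\sigma(\sfr_x)$. Here the three Bobs act as one party.
\item[(b)] For each $j$, Alice and Bob $j$ can act on their part of $\sigma(\sfr)$, with communication from Alice only, so as to obtain one of two outcomes. The first has probability $4/5$ and leaves a state within $\varepsilon$ of $\sigma^+(\sfs)\otimes\sigma(\sfs_*)$. The second has probability $1/5$ and leaves a state within $\varepsilon$ of $\sigma(\sfs_*)\otimes\sigma(\sfs_*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The scheme $\sfs_*$.} Fix a basis $\{a_\mu\}$ of Hermitian operators on Bob's system in $\sfs$, and expand
\begin{equation}
H_{t,s}\ket0_A=\sum_\mu\xi_\mu(t,s)\otimes a_\mu . \label{eq:expand}
\end{equation}
The vectors $\xi_\mu(t,s)$ are orthogonal to $\ket0$. Put $d_\mu(s)\equiv\frac12[\xi_\mu(1,s)-\xi_\mu(0,s)]$, and choose $L>0$ so that the Gram matrix of the $d_\mu(s)$ is at most $L^2I$ for every $s$.

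Add idle qubits to $A$, which changes $\sigma(\sfs)$ only by a local ancilla. We can then pick vectors $d'_\mu(s)$ that are orthogonal to $\ket0$ and to all of the $\xi$'s, such that the Gram matrices of the $d_\mu(s)$ and of the $d'_\mu(s)$ sum to $L^2I$. The scheme $\sfs_*$ has the same systems and the same $\beta$ as $\sfs$, with
\begin{equation}
\xi_\mu(*,s)\equiv\tfrac12[\xi_\mu(0,s)+\xi_\mu(1,s)]+d'_\mu(s),\qquad H_{*,s}\equiv\sum_\mu\big(\ket{\xi_\mu(*,s)}\bra0+\text{h.c.}\big)\otimes a_\mu .
\end{equation}
Thus \eqref{eq:expand} also holds for $t=*$. For $t\in\{0,1\}$ and all $s$,
\begin{equation}
\text{the vectors }L^{-1}[\xi_\mu(*,s)-\xi_\mu(t,s)]=L^{-1}[d'_\mu(s)\pm d_\mu(s)]\text{ are orthonormal.} \label{eq:orth}
\end{equation}

\emph{The scheme $\sfr$.} For each edge $e$, take a copy $A_eD_e$ of the systems of $\sfs$, with $D_e$ in the state $\beta$, and a label $s_e\in S$. Take also two probe qubits $A'_eD'_e$, with $D'_e$ in the state $\operatorname{diag}(\frac34,\frac14)$. For a large number $\theta$, define
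\begin{equation}
G_e(x)\equiv H_{t_e(x),s_e}+\theta\,\chi_e(x)\,X_{A'_e}\otimes X_{D'_e},
\end{equation}
where $\chi_e(x)=1,-1,0$ for $t_e(x)=0,1,*$, respectively. Let $D^{(j)}$ consist of the systems $D_eD'_e$ for the edges $e$ of color $j$. Let $\beta_D$ be the product of the states just specified.

If $e$ and $f$ are disjoint edges, then $\nabla_fG_e=0$. If they meet in one vertex, then they have different colors, and $t_e$ equals $*$ at exactly one end of $f$. So \eqref{eq:orth} gives
\begin{equation}
\sum_{e\neq f}\nabla_fG_e\ket0=\sum_{\nu:f_\nu=f}u_\nu\otimes o_\nu , \label{eq:foreign}
\end{equation}
where $\nu$ enumerates the terms for all edges $f$, and $f_\nu$ records the edge to which a term belongs. For each $f$, the vectors $u_\nu$ are orthonormal and orthogonal to $\ket0$, and they may depend on the labels $s_e$. Each $o_\nu$ is an operator $La_\mu$ on some $D_e$ or an operator $\theta X$ on some $D'_e$. In particular, the pairs $(f_\nu,o_\nu)$ do not depend on the labels.

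Apply Lemma~\ref{lem:transport} to these pairs, and let $B_j\equiv D^{(j)}C^{(j)}$. Give Alice one more qubit for each $\nu$, and let $u'_\nu$ be the basis vector of her register in which only that qubit equals one. The Hamiltonians of $\sfr$ are
\begin{equation}
H^{\sfr}_{x,(s_e)}\equiv\sum_eG_e(x)+J(x),\qquad J(x)\equiv\sum_\nu\big(\ket1\bra0_\nu\otimes z_\nu(x)+\text{h.c.}\big).
\end{equation}
The state of the Bobs is $\beta^{\sfr}\equiv\mathcal N(\beta_D)$, where $\mathcal N(\rho)\equiv(1-\kappa)V\rho V^\dag+\kappa\Tr\{\rho\}\pi$ with $\kappa>0$.

We choose the parameters in the order $\theta,\eta,\kappa,\delta,n$. We write $o(1)$ for a quantity that, for fixed $\theta$, can be made arbitrarily small by taking $\eta$, then $\kappa$, and then $\delta$ small enough. The operators $G_e(x)$ and the number of indices $\nu$ do not depend on these last three parameters.

The channel $\mathcal N$ has an isometric extension $\widetilde V$ with $\Vert\widetilde V-I\otimes\widetilde\gamma\Vert=o(1)$ for some unit vector $\widetilde\gamma$. Hence the marginal of $\beta^{\sfr}$ on $D$ is $\beta_D+o(1)$, and
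\begin{equation}
\Vert H\widetilde V-\widetilde VH\Vert\leq o(1)\Vert H\Vert\qquad\text{for every operator $H$ on $D$ and Alice's register.} \label{eq:commute}
\end{equation}

\emph{Proof of (a).} Fix $x$, and write $H^{\sfr}=H^{\rm in}+H^{\rm out}$ with $H^{\rm in}\equiv\sum_eH_{t_e(x),s_e}$. The operator $H^{\rm out}$ does not depend on the labels $s_e$. On Alice's side it acts only on the probe qubits and the qubits $\nu$, which together we call $A^{\rm out}$. Bob appends his probe qubits, and the parties apply the following channel from $D$ to $A^{\rm out}DC$ to each of the $n$ copies:
\begin{equation}
\rho\mapsto\exp(i\tau H^{\rm out})\,\big(\alpha_\delta\otimes\mathcal N(\rho)\big)\exp(-i\tau H^{\rm out}).
\end{equation}
At $\tau=0$, its Choi operator is the tensor product of $\alpha_\delta$ with the Choi operator of $\mathcal N$, and both are positive definite. By \eqref{eq:interior}, for small $\tau$ the channel has the form $\rho\mapsto\sum_k\omega_k\otimes\mathcal N_k(\rho)$, with states $\omega_k$ of $A^{\rm out}$ and completely positive maps $\mathcal N_k$. The $\mathcal N_k$ form an instrument on Bob's side, so the channel is LOCC.

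Let $\psi_0$ purify $\alpha_\delta\otimes\beta_D$. The output is described by the curves $\exp(i\tau H^{\rm out})\widetilde V\exp(i\tau H^{\rm in})\psi_0$, and $\sigma(\sfr_x)$ is described by the curves $\exp(i\tau H^{\sfr})\widetilde V\psi_0$. By \eqref{eq:commute}, their velocities differ by $o(1)$. Lemma~\ref{lem:first} now gives (a).

\emph{Proof of (b).} Let $f$ and $f'$ be the edges of color $j$, and let $\psi$ purify $\alpha_\delta\otimes\beta^{\sfr}$. Alice measures the labels $s_e$ with $e\neq f,f'$. She also measures whether $x$ lies in $f$, in $f'$, or in neither, and she announces the results. The three cases have probabilities $2/5$, $2/5$, and $1/5$. Put
\begin{equation}
\Lambda(x)\equiv\sum_{e\neq f,f'}G_e(x)+J(x).
\end{equation}
This operator acts trivially on the systems that belong to $f$ and $f'$, including their probes. Let $A^c$ denote Alice's qubits outside those systems.

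Suppose that $x\in f$; the case $x\in f'$ is the same. We write $x=f_t$, so that the remaining labels are $t,s_f,s_{f'}$, and
\begin{equation}
H^{\sfr}=H^{\rm own}+(-1)^t\theta\,X_{A'_f}\otimes X_{D'_f}+\Lambda(f_0)+t\,\nabla_f\Lambda,\qquad H^{\rm own}\equiv H_{t,s_f}+H_{*,s_{f'}} . \label{eq:split}
\end{equation}

We first replace $\nabla_f\Lambda$ with an operator that Bob $j$ can implement after a measurement by Alice. By \eqref{eq:foreign},
\begin{equation}
\nabla_f\Lambda\ket0_{A^c}=\sum_{\nu:f_\nu=f}\big(u_\nu\otimes o_\nu+u'_\nu\otimes b^\dag_\nu\big)+\sum_{\nu:f_\nu\neq f}u'_\nu\otimes\nabla_fz_\nu .
\end{equation}
On the range of $V$, Lemma~\ref{lem:transport} lets us replace $o_\nu$ by $b_\nu$ in the first sum, and $\nabla_fz_\nu$ by $\lambda_{\nu,f}w_{\nu,f}$ in the second, with total error $o(1)$. Moreover,
\begin{equation}
u\otimes b+u'\otimes b^\dag=\frac{u+u'}{\sqrt2}\otimes\frac{b+b^\dag}{\sqrt2}+\frac{i(u-u')}{\sqrt2}\otimes\frac{b-b^\dag}{i\sqrt2}.
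\end{equation}
The result is therefore a sum of orthonormal vectors, all orthogonal to $\ket0$, tensored with Hermitian operators on $B_j$. By Lemma~\ref{lem:control}, it equals $W\ket0_{A^c}$ for a Hermitian operator $W=\sum_y\ket y\bra y_{A^c}\otimes W_y$, where $\{\ket y\}$ is an orthonormal basis and each $W_y$ acts on $B_j$. Since $\kappa$ and $\delta$ are chosen after $\Lambda$ and $W$,
\begin{equation}
\Vert(\nabla_f\Lambda-W)\psi\Vert=o(1). \label{eq:W}
\end{equation}

Next, Bob obtains a coherent copy of $t$. The observable $X_{A'_f}\otimes Y_{D'_f}$ has mean zero in $\psi$, and it commutes with every term of \eqref{eq:split} except the second. Its mean in $\exp(i\tau H^{\sfr})\psi$ is thus
\begin{equation}
2\tau(-1)^t\theta\,\langle Z_{D'_f}\rangle_\psi+O(\tau^2),\qquad\text{where }\langle Z_{D'_f}\rangle_\psi=\tfrac12+o(1).
\end{equation}
The sum of this observable over the $n$ copies has variance at most $n$. For large $n$, its mean has sign $(-1)^t$ and modulus at least $\theta\sqrt n/2$. By Chebyshev's inequality, its sign determines $t$ with error probability at most $4/\theta^2$. Record this guess coherently in a new qubit of Bob. The resulting vector is at distance at most $3/\theta$ from the one in which Bob has an exact copy of $t$.

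Controlled on Bob's copy of $t$, now apply $\exp(-i\tau[(-1)^t\theta X_{A'_f}\otimes X_{D'_f}+tW])$ to each of the $n$ copies. By \eqref{eq:split} and \eqref{eq:W}, the resulting curves have the same velocities, up to $o(1)$, as the curves
\begin{equation}
\exp(i\tau\Lambda(f_0))\exp(i\tau H^{\rm own})\,\psi .
\end{equation}
Discard everything except the labels, Bob's copy of $t$, and the copies of $A_fD_fA_{f'}D_{f'}$. The factor $\exp(i\tau\Lambda(f_0))$ then has no effect, because it acts only on discarded systems and does not depend on the remaining labels.

These steps need only a message from Alice. Both the recording of the guess and the correcting unitary are block diagonal with respect to the eigenbasis of $X$ on each copy of $A'_f$ and the basis $\{\ket y\}$ on each copy of $A^c$. Their blocks act on Bob $j$'s systems, and $A'_f$ and $A^c$ are discarded afterwards. So Alice can measure these systems first and send the outcomes to Bob.

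By Lemma~\ref{lem:first}, the parties now hold, within $3/\theta+o(1)$, the state $\sigma^+$ of the scheme with Hamiltonians $H^{\rm own}$ and with Bob's state equal to the marginal $\beta'$ of $\beta^{\sfr}$ on $D_fD_{f'}$. We have $\beta'=\beta\otimes\beta+o(1)$, and $\beta$ is a fixed positive definite state. Hence $\beta\otimes\beta=(1-p)\beta'+p\beta''$ for a state $\beta''$ and some $p=o(1)$. Bob replaces each copy of $D_fD_{f'}$ by $\beta''$ with probability $p$. This channel has an isometric extension that is $o(1)$-close to appending a fixed vector, and which therefore obeys the analogue of \eqref{eq:commute}. Another application of Lemma~\ref{lem:first} shows that the final state is within $3/\theta+o(1)$ of $\sigma^+(\sfs)\otimes\sigma(\sfs_*)$.

If $x$ lies in neither edge, then $H^{\sfr}=H_{*,s_f}+H_{*,s_{f'}}+\Lambda(x)$. Discarding the other systems and correcting $\beta'$ as above gives $\sigma(\sfs_*)\otimes\sigma(\sfs_*)$ within $o(1)$. Taking $\theta>6/\varepsilon$ completes the proof.
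\end{proof}

\section{Distillable entanglement is not monogamous}

The simplest case of Proposition~\ref{prop:share} already gives a counterexample. By the \emph{trivial scheme} we mean one with label set $\{0,1\}$ and $H_0=H_1=0$. For it, $S$ is a single point, and $\sigma^+$ is $\Phi_2$ tensored with a product state.

\begin{theorem}\label{thm:ED}
For every $\varepsilon>0$ there is a finite-dimensional state $\rho_{AB_1B_2B_3}$ with
\begin{equation}
E_R(A;B_1B_2B_3)_\rho\leq\log5,\qquad E_D^\rightarrow(A;B_j)_\rho\geq\tfrac45-\varepsilon\quad\text{for }j=1,2,3 .
\end{equation}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:share} to the trivial scheme, and let $\rho=\sigma(\sfr)$ with $\delta$ small and $n$ large. The scheme $\sfr$ has five labels, so $\rho\in\mathcal S_5$ by Lemma~\ref{lem:sep}. This gives the first inequality. By part (b), Alice and Bob $j$ obtain, with probability $4/5$, a two-qubit state as close as we wish to $\Phi_2$, and both know when this happens. The hashing inequality, applied to these states, gives the second inequality.
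\end{proof}

\begin{corollary}\label{cor:ED}
Every function $E$ with $E_D^\rightarrow\leq E\leq E_R$ violates \eqref{eq:mono} on some tripartite state. This includes the distillable entanglement, the PPT distillable entanglement, the Rains bound, and the regularized Rains bound.
\end{corollary}

\begin{proof}
Otherwise, two applications of \eqref{eq:mono} would give $12/5-3\varepsilon\leq\log5<2.33$ for every $\varepsilon>0$.
\end{proof}

\section{Monogamy implies locking}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $E$ be a monogamous LOCC monotone, in the sense of Definition~\ref{def:monotone}, that is not identically zero. Then $E$ is lockable.
\end{theorem}

The proof is by contradiction. We first show that a counterexample could be taken to be additive, and then that it would be continuous on $\mathcal S_K$, uniformly in the dimension. Proposition~\ref{prop:share} then rules it out.

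\subsection{Reduction to an additive measure}

\begin{proposition}\label{prop:reduce}
Suppose that a monogamous LOCC monotone $E\not\equiv0$ satisfies \eqref{eq:lock}. Then there is a monogamous LOCC monotone $F$ that satisfies \eqref{eq:lock} with the same $c$, and for which
\begin{equation}
F(\Phi_2)>0,\qquad F(\rho\otimes\sigma)=F(\rho)+F(\sigma),\qquad F(\hat\rho)=\sum_ap_aF(\rho_a) \label{eq:F}
\end{equation}
for all states $\rho,\sigma$ and all finite ensembles $\{p_a,\rho_a\}$.
\end{proposition}

\begin{proof}
Call a function \emph{admissible} if it is a monogamous LOCC monotone that satisfies \eqref{eq:lock} with the constant $c$. An admissible function is at most $c\lceil\log|A|\rceil$, because discarding all of Alice's qubits leaves a separable state.

\emph{Lower semicontinuity.} Let $E_1(\rho)$ be the limit as $\eta\to0$ of the infimum of $E$ over the states within $\eta$ of $\rho$ on the same space. This function is lower semicontinuous. It inherits monotonicity and monogamy because channels contract the trace distance. It inherits \eqref{eq:lock} because, by Uhlmann's theorem, a state close to $\rho_{AB}$ has an extension close to $\rho_{QAB}$.

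We check that $E_1\not\equiv0$. Every state can be prepared from some $\Phi_d$ by teleportation, so \eqref{eq:ssa} implies that $E(\Phi_d)\to\infty$ as $d\to\infty$. Put
\begin{equation}
\omega\equiv\frac{d\,\Phi_d+\pi}{d+1},\qquad\omega'\equiv\frac{d\,\Phi_d+\ket{d+1,d+1}\bra{d+1,d+1}}{d+1}.
\end{equation}
Every state close enough to $\Phi_d$ can be converted to $\omega$ by twirling and adding noise. The flagged version $\hat\omega$ of the first mixture can be converted to $\omega'$ by LOCC. The state $\omega'$ arises from $\Phi_{d+1}$ if Alice records in a qubit whether her value is $d+1$ and then discards that qubit. Hence
\begin{equation}
E_1(\Phi_d)\geq E(\omega)\geq E(\hat\omega)-c\geq E(\omega')-c\geq E(\Phi_{d+1})-2c,
\end{equation}
which is positive for large $d$.

\emph{Regularization.} By superadditivity, the limit $E_2(\rho)\equiv\lim_nE_1(\rho^{\otimes n})/n$ exists and is at least $E_1(\rho)$. The function $E_2$ is admissible, and $E_2(\rho\otimes\rho)=2E_2(\rho)$. We claim that
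\begin{equation}
E_2(\hat\rho)\geq\sum_ap_aE_2(\rho_a). \label{eq:avg}
\end{equation}
The argument is the one used in \cite{FLTP23} for strongly superadditive, lower semicontinuous monotones. We may assume that all $p_a>0$. Fix $m$ and numbers $0<p'_a<p_a$. By the law of large numbers, LOCC converts $\hat\rho^{\otimes n}$ into $\lfloor np'_a/m\rfloor$ blocks $\rho_a^{\otimes m}$ for each $a$, with an error that vanishes as $n\to\infty$. Applying \eqref{eq:ssa} to the blocks, and then lower semicontinuity, gives $E_2(\hat\rho)\geq\sum_ap'_aE_1(\rho_a^{\otimes m})/m$. Letting $m\to\infty$ and $p'_a\to p_a$ proves \eqref{eq:avg}.

\emph{Additivity.} Bipartite states, taken up to local unitaries, form a commutative semigroup under the tensor product. Every commutative semigroup has an invariant mean \cite{Day57}. This is a positive linear functional $\mathbb M$ on the bounded real functions that has $\mathbb M[1]=1$ and is invariant under translations. Define
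\begin{equation}
F(\rho)\equiv\mathbb M_\omega\big[E_2(\rho\otimes\omega)-E_2(\omega)\big].
\end{equation}
The function in brackets lies between $E_2(\rho)$ and $c\lceil\log|A|\rceil$, where $A$ is Alice's part of $\rho$. So $F$ is well defined, and $F\geq E_2$. Translation invariance makes $F$ additive. In particular, $F(\Phi_2)>0$, since $\Phi_d$ can be prepared from finitely many copies of $\Phi_2$.

Monotonicity, \eqref{eq:lock}, and \eqref{eq:avg} hold for $E_2(\,\cdot\otimes\omega)$ for every $\omega$, and so they hold for $F$. For monogamy, take two copies of $\rho_{ABC}\otimes\omega$ and divide Bob's side into two parts. Each part consists of $B$ from one copy, $C$ from the other copy, and Bob's share of one copy of $\omega$. Monogamy of $E_2$ gives
\begin{equation}
2E_2(\rho_{ABC}\otimes\omega)\geq2E_2(\rho_{AB}\otimes\rho_{AC}\otimes\omega).
\end{equation}
Therefore $F(\rho_{ABC})\geq F(\rho_{AB}\otimes\rho_{AC})=F(\rho_{AB})+F(\rho_{AC})$.

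\emph{Flagged states.} It remains to prove that $F(\hat\rho)\leq\sum_ap_aF(\rho_a)$. Suppose that $m$ ebits suffice to prepare any $\rho_a$, and fix $k\in\mathbb N$. Let $\zeta$ be the flagged state that equals $\Phi_2^{\otimes mn}$ with probability $1/k$ and a product state otherwise. If Bob's half of $\Phi_2^{\otimes mn}$ is given to one of $k$ parties, chosen publicly at random, then each of them shares $\zeta$ with Alice. So monogamy gives $F(\zeta)\leq mnF(\Phi_2)/k$.

For large $n$, the state $\hat\rho^{\otimes n}$ can be prepared exactly from $\zeta\otimes\bigotimes_a\rho_a^{\otimes\lceil n(p_a+1/k)\rceil}$. Indeed, a random string of $n$ flags calls for more copies than are available with probability at most $1/k$. Alice samples the string jointly with the flag of $\zeta$, so that this event occurs only when the ebits are present, and in that event she teleports. Dividing by $n$ and letting $n\to\infty$, we get
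\begin{equation}
F(\hat\rho)\leq\sum_a(p_a+1/k)F(\rho_a)+mF(\Phi_2)/k .
\end{equation}
Now let $k\to\infty$.
\end{proof}

By \eqref{eq:F}, the function $F$ is convex and does not increase on average under LOCC instruments.

\subsection{Dimension-independent continuity}

The dimensions in Proposition~\ref{prop:share} grow as $\varepsilon\to0$, so asymptotic continuity would not be enough for our purpose. The next lemma adapts the method of \cite{AF04,HHHO05a}, with $K$ in place of the dimension.

\begin{lemma}\label{lem:cont}
Let $F$ be as in Proposition~\ref{prop:reduce}, and let $K\geq1$. There is a function $\Delta_K$, with $\Delta_K(\varepsilon)\to0$ as $\varepsilon\to0$, such that $|F(\rho)-F(\sigma)|\leq\Delta_K(\varepsilon)$ whenever $\rho,\sigma\in\mathcal S_K$ are within $\varepsilon$.
\end{lemma}

\begin{proof}
We first show that, for states $\rho$ and $\omega$,
\begin{equation}
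\omega\geq p\rho\quad\Longrightarrow\quad pF(\rho)\leq F(\omega)+c\,h(p). \label{eq:concave}
\end{equation}
Write $\omega=p\rho+(1-p)\rho'$, and take $n$ copies of the flagged state $\hat\omega$. Given the number $k$ of flags that indicate $\rho$, the string of flags can be stored in $\lceil\log\binom nk\rceil$ qubits. The mean of this number over $k$ is at most $nh(p)+1$. We discard these qubits for each value of $k$, and then we discard $k$. By \eqref{eq:lock} and \eqref{eq:F},
\begin{equation}
npF(\rho)\leq F(\hat\omega^{\otimes n})\leq nF(\omega)+c\big(nh(p)+1+\lceil\log(n+1)\rceil\big).
\end{equation}
Letting $n\to\infty$ gives \eqref{eq:concave}. Taking $\omega$ separable and $p=1/K$ gives
\begin{equation}
F\leq c\,Kh(1/K)\leq c\log(3K)\qquad\text{on }\mathcal S_K . \label{eq:bounded}
\end{equation}

Now let $\rho\neq\sigma$ be as in the statement. They have purifications $\psi$ and $\phi$ with $a\equiv\Vert\psi-\phi\Vert\leq\sqrt{2\varepsilon}$. Let $\zeta$ be the marginal of the unit vector $(\psi-\phi)/a$. The Cauchy--Schwarz inequality gives
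\begin{equation}
\zeta\leq2(\rho+\sigma)/a^2,\qquad\rho\leq(1+a)(\sigma+a\zeta).
\end{equation}
The first inequality shows that $\zeta\in\mathcal S_{4K/a^2}$. The second shows that the state $\omega\equiv(\sigma+a\zeta)/(1+a)$ satisfies $\omega\geq p\rho$ with $p\equiv(1+a)^{-2}$. By convexity, $F(\omega)\leq F(\sigma)+aF(\zeta)$. Combining this with \eqref{eq:concave} and \eqref{eq:bounded},
\begin{equation}
F(\rho)-F(\sigma)\leq c\big[(1-p)\log(3K)+h(p)+a\log(12K/a^2)\big].
\end{equation}
The right-hand side tends to zero with $a$, and the roles of $\rho$ and $\sigma$ can be exchanged.
\end{proof}

\subsection{Amplification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $E$ is not lockable, and let $F$ be given by Proposition~\ref{prop:reduce}. The sets of pairs $(\delta,n)$ whose membership condition holds eventually form a filter. Fix an ultrafilter that contains it, and let $v(\sfs)$ be the limit of $F(\sigma_{\delta,n}(\sfs))$ along this ultrafilter. The limit is finite by Lemma~\ref{lem:sep} and \eqref{eq:bounded}.

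For a scheme with label set $T_1\times S$, where $|T_1|=N$, define the gain
\begin{equation}
\Gamma(\sfs)\equiv v(\sfs)-\frac1N\sum_{x\in T_1}v(\sfs_x).
\end{equation}
Let $g_N$ be the supremum of $\Gamma$ over all such schemes, with $S$ arbitrary. Discarding the register $T_1$ turns $\sigma(\sfs)$ into the uniform mixture of the states $\sigma(\sfs_x)$. So \eqref{eq:lock} and convexity give $g_N\leq c\lceil\log N\rceil<\infty$. We establish three further facts about these numbers.

\emph{First, $g_5\geq\frac{12}5g_2$.} Let $\sfs$ have label set $\{0,1\}\times S$, and apply Proposition~\ref{prop:share}. All of the states compared there eventually lie in $\mathcal S_K$ with $K=25|S|^6$, which does not depend on $\varepsilon$. Abbreviate $\Delta\equiv\Delta_K(\varepsilon)$. Monogamy, part (b), additivity, and Lemma~\ref{lem:cont} show that eventually
\begin{equation}
F(\sigma(\sfr))\geq3\Big[\tfrac45F(\sigma^+(\sfs))+\tfrac65F(\sigma(\sfs_*))-\Delta\Big]. \label{eq:lower}
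\end{equation}
Since $F(\sigma^+(\sfs))\geq F(\sigma(\sfs))$, it follows that
\begin{equation}
v(\sfr)\geq\tfrac{12}5v(\sfs)+\tfrac{18}5v(\sfs_*)-3\Delta .
\end{equation}
For each of the six edges, the function $t_e$ takes the values $0$ and $1$ once each and the value $*$ three times. So part (a) gives
\begin{equation}
\frac15\sum_{x\in\mathcal V}v(\sfr_x)\leq\tfrac65\big[v(\sfs_0)+v(\sfs_1)+3v(\sfs_*)\big]+\Delta .
\end{equation}
When we subtract, the terms in $v(\sfs_*)$ cancel, leaving $\Gamma(\sfr)\geq\frac{12}5\Gamma(\sfs)-4\Delta$. Now let $\varepsilon\to0$ and take the supremum over $\sfs$.

\emph{Second, $g_5>0$.} For the trivial scheme, \eqref{eq:lower} gives $v(\sfr)\geq\frac{12}5F(\Phi_2)-3\Delta$. Each $\sfr_x$ has a single label, so $v(\sfr_x)=0$ by Lemma~\ref{lem:sep}.

\emph{Third, $7g_2\geq\frac{375}{128}g_5$.} The tensor product of two schemes is defined by taking the product of the label sets, the tensor product of the systems, and the sum of the Hamiltonians. Its state is the tensor product of the two states. By additivity of $F$, three copies of a scheme have three times its gain, so $g_{125}\geq3g_5$.

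Given a scheme $\sfs$ with $|T_1|=125$, add three new values to $T_1$, with all of their Hamiltonians equal to zero. The three new restricted schemes have product states, and thus $v=0$. By measuring whether the first label is an old one, Alice recovers $\sigma(\sfs)$ with probability $125/128$. Hence $g_{128}\geq\frac{125}{128}g_{125}$.

Finally, write a label with $128$ values as seven bits, and fix the bits one at a time. The gain telescopes into seven terms. Each term is an average of gains of schemes whose first label is one bit, with the later bits absorbed into $S$. Hence $g_{128}\leq7g_2$, which proves the third fact.

Together, the three facts give
\begin{equation}
\frac{375}{128}\,g_5\leq7g_2\leq\frac{35}{12}\,g_5,\qquad0<g_5<\infty .
\end{equation}
This is impossible, because $375\cdot12=4500>4480=35\cdot128$.
\end{proof}

\begin{remark}
The conclusion also holds if the discarded system is a classical bit, held by either party. Indeed, Alice can apply a random Pauli operator to $Q$ and store its two-bit name with either party, which is reversible by LOCC. Discarding those two bits has the same effect as discarding $Q$.
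\end{remark}

\section{Discussion}

We have shown that a non-zero LOCC monotone cannot satisfy both \eqref{eq:mono} and \eqref{eq:lock} in all finite dimensions. The eight properties in \cite[Table~1]{SBW15} are therefore inconsistent, and the squashed entanglement, which has seven of them, has as many as possible. No choice of R\'enyi conditional mutual information can remove its lockability while keeping it a monogamous, non-zero LOCC monotone.

Monogamy cannot be weakened to strong superadditivity in Theorem~\ref{thm:main}. The regularized relative entropy with respect to PPT states is additive and strongly superadditive \cite{APS26}. It also satisfies \eqref{eq:lock} with $c=2$, because $D(\rho_{QAB}\Vert\pi_Q\otimes\omega_{AB})\leq D(\rho_{AB}\Vert\omega_{AB})+2$.

Several questions remain. The proof of Theorem~\ref{thm:main} is indirect. It gives neither explicit locking states for a given measure nor a rate at which the locked amount grows with the dimension. The violation in Theorem~\ref{thm:ED} is only about three percent, and we do not know whether the ratio of $\sum_jE_D(A;B_j)$ to $E_D(A;B_1\cdots B_k)$ is unbounded. Our results also concern only the additive inequality \eqref{eq:mono}. They do not rule out the nonlinear or dimension-dependent monogamy relations considered in \cite{LDH16}.

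\appendix

\section{Auxiliary lemmas}

\subsection{Weak measurement}

\begin{lemma}\label{lem:weak}
Let $O$ be an operator on a system $D$, not necessarily Hermitian, and let $\eta>0$. There are a number $M>0$ and an isometry $V:D\to D\otimes\mathbb C^2$ with
\begin{equation}
\Vert V-I\otimes\ket0\Vert\leq\eta,\qquad\big\Vert\big(I\otimes M\ket0\bra1-O\otimes I\big)V\big\Vert\leq\eta .
\end{equation}
\end{lemma}

\begin{proof}
For $M>\Vert O\Vert$, let $V\equiv(I-O^\dag O/M^2)^{1/2}\otimes\ket0+M^{-1}O\otimes\ket1$. Then $(I\otimes M\ket0\bra1)V=O\otimes\ket0$, and $V\to I\otimes\ket0$ as $M\to\infty$.
\end{proof}

\subsection{An approximate repetition code}

The next lemma is a finite-dimensional version of the repetition code for an oscillator. Either party can read the position, and the momentum is the sum of the two local momenta.

\begin{lemma}\label{lem:code}
For every $\eta>0$ there are finite-dimensional systems $C^{(2)}$ and $C^{(3)}$, an isometry $U:\mathbb C^2\to C^{(2)}C^{(3)}$, and Hermitian operators $q_k,p_k$ on $C^{(k)}$ such that
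\begin{equation}
\Vert(q_2-q_3)U\Vert\leq\eta,\qquad\big\Vert(q_2+ip_2+ip_3)U-U\ket0\bra1\big\Vert\leq\eta .
\end{equation}
\end{lemma}

\begin{proof}
We first work in $L^2(\mathbb R^2)$, with $q_k=x_k/\sqrt2$ and $p_k=-i\partial_k/\sqrt2$. Let $\bar x\equiv(x_2+x_3)/2$. For $a\in\{0,1\}$, let $U\ket a$ be the function $\phi_a(\bar x)g(x_2-x_3)$, where $\phi_0,\phi_1$ are the first two Hermite functions and $g$ is a centered Gaussian of unit norm. These two functions are orthonormal. In the variables $\bar x$ and $x_2-x_3$,
\begin{equation}
q_2+ip_2+ip_3=\frac{\bar x+\partial_{\bar x}}{\sqrt2}+\frac{q_2-q_3}2 .
\end{equation}
The first term maps $\phi_1$ to $\phi_0$ and annihilates $\phi_0$. Both bounds therefore hold, with $\eta/2$ in place of $\eta$, if $g$ is narrow enough.

Now project each variable onto its first $m$ Hermite functions, compress $q_k$ and $p_k$ to these subspaces, and orthonormalize the two projected vectors. The Hermite expansion of a Schwartz function converges in the Schwartz topology. So the new vectors, and their images under the compressed operators, converge in norm to the old ones as $m\to\infty$.
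\end{proof}

\subsection{Classically controlled Hamiltonians}

\begin{lemma}\label{lem:control}
Let $\ket0,u_1,\ldots,u_k$ be orthonormal vectors of $A$, and let $w_1,\ldots,w_k$ be Hermitian operators on $B$. There are an orthonormal basis $\{\ket y\}$ of $A$ and Hermitian operators $W_y$ on $B$ such that $W\equiv\sum_y\ket y\bra y\otimes W_y$ satisfies $W\ket0=\sum_au_a\otimes w_a$.
\end{lemma}

\begin{proof}
Complete the given vectors to an orthonormal basis. Choose $\{\ket y\}$ to have real coordinates in this basis, with $\langle y|0\rangle=|A|^{-1/2}$ for all $y$. Then $W_y\equiv|A|^{1/2}\sum_a\langle y|u_a\rangle w_a$ is Hermitian and has the required property.
\end{proof}

\end{document}
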